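# The choice of weights in goodness-of-fit tests for generalized Poisson distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batsidis, Milošević and Jiménez-Gamero test the fit of a generalized Poisson family with a weighted sum of squared residuals of its probability recursion. We ask how much can be gained by adapting the weights to the alternative. We treat Compound Poisson null laws with finite variance and eventually nonincreasing recursion coefficients, and compare sample sizes against local alternatives as the level tends to zero. The reciprocal variances of a slowly growing number of residuals are within a constant factor of the best weights, simultaneously for all alternatives. With efficient estimators, the factor is at most 2 for the Poisson family, 4 for the negative binomial family and $4\lceil\theta\rceil$ for the Poisson-Poisson family. Its square bounds the gain from any test that is monotone in the absolute residuals. When the parameters are known, no other rule for choosing weights has a smaller factor. For the Poisson law with known mean $\lambda$, the factor is exactly $1+\sqrt{\lambda/(\lambda+1)}$, and the worst-case efficiency of the best weights is exactly $(\sqrt{\lambda+1}-\sqrt\lambda)^2$.

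## 1 Introduction

Many models for count data are easier to describe by a recursion than by a formula for their probabilities. This is true of the generalized Poisson (GP) distributions of Meintanis [11], whose probability generating function (pgf) solves a linear differential equation. Extending the Poissonity test of Nakamura and Pérez-Abreu [13], Batsidis, Milošević and Jiménez-Gamero [4] insert the observed frequencies in the recursion and add the squared residuals, multiplied by weights. Their simulations show that power depends strongly on the weights, and that the best scheme changes with the alternative. They suggest choosing between two schemes by inspecting the absolute residuals.

This raises a question: how many observations could one save by knowing the alternative when choosing the weights? We show that, for a large class of Compound Poisson models and small levels, the saving relative to one explicit choice is at most a constant factor. That choice divides each residual by its standard deviation. The reason is that residuals far enough apart are never positively correlated.

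To our knowledge, no comparison over all weight sequences is available for these tests. The efficiency of a fixed quadratic test is classical (Wieand [17], Gregory [9], Nikitin [14]). It has been evaluated for particular pgf tests (Meintanis and Nikitin [12]), and the eigenvalue it involves can be approximated numerically (Božin et al. [6]). Weighting by reciprocal variances goes back to Anderson and Darling [1]. Our arguments also borrow from the theory of diagonal scaling of matrices (Forsythe and Straus [8], van der Sluis [15], Boman et al. [5]) and from Bang's solution of the plank problem [2].

Section 2 defines the statistics and the standardized weights. Section 3 compares these weights with all others and with all monotone tests, and describes a loss that no weights can remove. Section 4 treats specific families and gives exact results for the Poisson law. Section 5 concludes. The proofs are in the Appendix.

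We use the following notation: $\mathbb N_0=\{0,1,\dots\}$; $I(\cdot)$ is an indicator; $\pi_k$ is the null probability of $k$; $\langle f,g\rangle=\sum_k\pi_kf(k)g(k)$, with norm $\|\cdot\|$, is the inner product of $L^2(\pi)$; $L_0^2$ is the subspace of centered functions; $\|z\|_w^2=\sum_kw_kz_k^2$ is the squared norm of $l^2_w$; $z_\gamma$ is the upper $\gamma$ quantile of the standard normal law; and $L_\alpha=2\log(1/\alpha)$.

## 2 The test statistics

A GP law with parameter $\vartheta=(\lambda,\theta)$, where $\lambda>0$ and $\theta\in\mathbb R^p$, $p\ge0$, has a pgf satisfying $g'(t)=\lambda g(t)\sum_kq_k(\theta)t^k$. With $c_k=\lambda q_k(\theta)$, this means
$$
(k+1)\pi_{k+1}=\sum_{u=0}^k\pi_uc_{k-u},\qquad k\ge0. \tag{1}
$$
Its mean is $\mu=\sum_kc_k$. Given iid observations $X_1,\dots,X_n$ with relative frequencies $\hat\pi_k$, the statistics of [4] are
$$
S_{n,w}=\|\hat d\|_w^2,\qquad \hat d_k=(k+1)\hat\pi_{k+1}-\hat\lambda\sum_{u=0}^k\hat\pi_uq_{k-u}(\hat\theta).
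$$
The following assumptions are in force throughout.

**Assumption 1.** At the true parameter value:

1. $q_k\ge0$ for all $k$, $q_0>0$ and $\sum_kkq_k<\infty$.
2. There is $m\in\mathbb N_0$ such that $q_m\ge q_{m+1}\ge q_{m+2}\ge\cdots$.
3. The map $\theta\mapsto(q_k(\theta))_k\in l^1$ is differentiable. The score $\dot\ell=(\dot\ell_0,\dots,\dot\ell_p)^\top$, given by $\dot\ell(x)=\nabla_\vartheta\log\pi_x$, is square integrable, and $J=E\dot\ell\dot\ell^\top$ is nonsingular.

The first part says that the law is Compound Poisson, with finite variance and with jumps of size one allowed. The case $m=0$ of the second part is the monotonicity condition that Barbour, Chen and Loh [3] use in Stein's method.

**Assumption 2.** Either $\vartheta$ is known and $\hat\vartheta=\vartheta$, or under the null law
$$
\sqrt n(\hat\vartheta-\vartheta)=n^{-1/2}\sum_{i=1}^n\psi(X_i)+o_P(1),
$$
where $E\psi=0$, $\Sigma=E\psi\psi^\top$ is finite, and $E\psi\dot\ell^\top$ is the identity matrix.

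The estimator is *efficient* if $\psi=J^{-1}\dot\ell$, as for maximum likelihood in regular models. In general, let $\tau\ge1$ be the largest eigenvalue of $J\Sigma$. Define
$$
\phi_k(x)=(k+1)I(x=k+1)-c_{k-x}I(x\le k),\qquad Y_k=\phi_k-\langle\phi_k,\dot\ell\rangle^\top\psi .
$$
Let $\mathcal H$ be the subspace of $L_0^2$ orthogonal to the components of $\dot\ell$, so that $Y_k\in\mathcal H$. For known parameters put $Y_k=\phi_k$ and $\mathcal H=L_0^2$.

The asymptotic variance of $\sqrt n\,\hat d_k$ is $\|Y_k\|^2$. The *standardized weights* are
$$
w^K_k=\frac{I(k\le K)}{\|Y_k\|^2}. \tag{2}
$$
Put $U_k=Y_k/\|Y_k\|$. If $Y_k=0$, we set $w_k^K=0$ and $U_k=0$.

For any weights, the largest eigenvalue of the limiting covariance operator is
$$
\Lambda_w=\sup_{g\in\mathcal H,\ \|g\|=1}\ \sum_kw_k\langle Y_k,g\rangle^2 .
$$
We let $\mathcal W$ be the class of bounded nonnegative sequences with $\Lambda_w>0$.

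In [4] the weights are strictly positive. Adding a small positive constant to (2) achieves this, with an arbitrarily small change in the efficiencies below. When the variances are positive and continuous in $\vartheta$, evaluating the finitely many weights (2) at $\hat\vartheta$ does not change any limit law.

## 3 Limiting properties of the test statistics

An *alternative* is a unit vector $h\in\mathcal H$. It represents a path of laws $P_\varepsilon$ through the null law, differentiable in quadratic mean with score $h$. For bounded $h$ one may take the probabilities $\pi_k\{1+\varepsilon h(k)\}$. We draw $n$ observations from $P_\varepsilon$ with $n\to\infty$ and $n\varepsilon^2\to N$. Thus $N$ is the sample size in units of $\varepsilon^{-2}$.

Let $G$ be a centered Gaussian element of $l^2$ with covariances $\langle Y_k,Y_s\rangle$, and let $\delta(h)=(\langle Y_k,h\rangle)_k$. Fix a level $\alpha$ and a power $\beta$ with $0<2\alpha<\beta<1$. Let $\xi_{w,\alpha}$ be the upper $\alpha$ quantile of $\|G\|_w^2$, and define
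$$
N(w,h)=\inf\big\{N: P\big(\|G+\sqrt N\delta(h)\|_w^2>\xi_{w,\alpha}\big)\ge\beta\big\},\qquad e(w,h)=\frac{\|\delta(h)\|_w^2}{\Lambda_w}.
$$

**Proposition 1.** *Along the above alternatives, $\sqrt n\,\hat d$ converges in law in $l^2$ to $G+\sqrt N\delta(h)$. For $w\in\mathcal W$ put $t_w=\sum_kw_k\|Y_k\|^2/\Lambda_w$. If $e(w,h)=0$, then $N(w,h)=\infty$. Otherwise*
$$
\underline N\le e(w,h)\,N(w,h)\le\overline N(t_w), \tag{3}
$$
*where*
$$
\underline N=\Big(\sqrt{z_{\alpha/\beta}^2+z_{\beta/2}^2}-z_{\beta/2}\Big)^2,\qquad \overline N(t)=\big(\sqrt t+\sqrt{L_\alpha}+|z_\beta|\big)^2 .
$$

Hence $N(w,h)$ is the sample size required by the test based on $nS_{n,w}$. By contiguity, this holds for any critical value that is consistent under the null law, such as the bootstrap one under the conditions of [4, Section 3].

As $\alpha\to0$ with $\beta$ fixed, both bounds in (3) are asymptotic to $L_\alpha$. So is the sample size of the most powerful test against $h$. Therefore $e(w,h)$ is the limiting Pitman efficiency, or local approximate Bahadur efficiency, of [9, 17]. The lower bound in (3) does not depend on $w$, which lets us treat weights that change with the level.

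The comparisons below depend on
$$
A(h)=\sum_k\langle U_k,h\rangle^2,\qquad \kappa=\sup_hA(h),\qquad e^*(h)=\frac{A(h)}{\kappa}.
$$
The number $\kappa$ is the operator norm of the limiting correlation matrix of the residuals.

**Theorem 2.** *For every $\lambda>0$:*

1. *$\kappa\le2(m+1)$ if the parameters are known.*
2. *$\kappa\le2(m+1)(p+1)$ if they are estimated efficiently.*
3. *$\kappa\le2(m+1)(\sqrt{p+1}+\sqrt\tau)^2$ for any estimator satisfying Assumption 2.*

One consequence is that the largest eigenvalue is known up to a constant factor, for all weights at once:
$$
\max_kw_k\|Y_k\|^2\le\Lambda_w\le\kappa\max_kw_k\|Y_k\|^2. \tag{4}
$$
The left inequality follows by taking $g=U_k$, and the right one from the definition of $\kappa$.

We now introduce two competitors, both of which know $h$. The first chooses the best weights and requires
$$
N_{\rm or}(h)=\inf_{w\in\mathcal W}N(w,h).
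$$
The second may use any *monotone* rejection region. This is a Borel set $\mathcal R\subset l^2$ such that $z\in\mathcal R$, $z'\in l^2$ and $|z'_k|\ge|z_k|$ for all $k$ imply $z'\in\mathcal R$. Examples are weighted maxima of the absolute residuals, and the smallest $p$-value over a countable collection of weight sequences. Let $N_{\rm mon}(h)$ be the infimum of those $N$ for which some monotone region satisfies
$$
P(G\in\mathcal R)\le\alpha,\qquad P\big(G+\sqrt N\delta(h)\in\mathcal R\big)\ge\beta.
$$

A *rule* assigns to each level a sequence $w(\alpha)\in\mathcal W$ that does not depend on $h$. Its *regret* is
$$
\sup_h\ \limsup_{\alpha\to0}\ \frac{N(w(\alpha),h)}{N_{\rm or}(h)} .
$$

**Theorem 3.**

1. *At every level, if $w,w^K\in\mathcal W$ and $w$ vanishes beyond $K$, then for every $h$*
$$
N(w^K,h)\le\kappa\,\frac{\overline N(K+1)}{\underline N}\,N(w,h).
$$
2. *Let $K_\alpha\to\infty$ and $K_\alpha=o(L_\alpha)$ as $\alpha\to0$. For every $h$ we have $L_\alpha/N(w^{K_\alpha},h)\to e^*(h)>0$, and*
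$$
\limsup_{\alpha\to0}\frac{N(w^{K_\alpha},h)}{N_{\rm or}(h)}\le\kappa,\qquad
\limsup_{\alpha\to0}\frac{N(w^{K_\alpha},h)}{N_{\rm mon}(h)}\le\kappa^2 .
$$
3. *If the parameters are known, every rule has regret at least $\kappa$. The standardized weights therefore have the smallest possible regret.*

Letting the level tend to zero is essential for the second part. At a fixed level, a test has appreciable local power in only finitely many orthogonal directions (Janssen [10]).

Theorem 3 compares the tests with one another. The next result compares them with the most powerful test.

**Theorem 4.** *Suppose that the parameters are known or efficiently estimated.*

1. *If $m=0$, then $e^*(h)\ge1/\{\kappa(2+3\mu)\}$ for every $h$.*
2. *Fix $\theta$, and suppose that the assumptions hold for all large $\lambda$ and that $\sum_kk^2q_k<\infty$. There is a constant $C$ such that, for all large $\lambda$, some bounded alternative $h$ satisfies*
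$$
\limsup_{\alpha\to0}\frac{L_\alpha}{N_{\rm mon}(h)}\le\frac C\lambda .
$$
*In particular, $e(w,h)\le C/\lambda$ for every $w\in\mathcal W$.*

When both parts apply, the worst-case efficiency has exact order $1/\lambda$. The standardized weights attain this order, and no monotone test improves on it.

**Remark 5.** The linear growth in $m$ in Theorem 2 cannot be avoided. Take known parameters and $m\ge1$. Let $q_k=1$ for $m\le k\le2m$, let $q_0=\eta$, and let the other coefficients vanish. By (6) and (7) in the Appendix, as $\eta\to0$ the covariances with $m\le k,s\le2m$ tend to $\pi_0\{\lambda^2+\lambda(k+1)I(k=s)\}$. For large $\lambda$ the corresponding correlations are close to one. So the smallest regret can exceed any number below $m+1$.

## 4 The weights in some specific GP distributions

**The Katz family.** For $0<\theta<1$ this is the negative binomial family, and $q_k=\theta^k$. The scores grow at most linearly, and Assumption 1 holds with $m=0$ and $p=1$. With efficient estimators of both parameters, the standardized weights have regret at most 4 throughout the family. Their efficiency is at least $1/(8+12\mu)$ against every alternative.

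**The Poisson-Poisson family.** Here $q_k=e^{-\theta}\theta^{k+1}/k!$ and $q_{k+1}/q_k=\theta/(k+1)$, so we may take $m=\lceil\theta\rceil-1$. The scores are square integrable, being conditional expectations of the scores of the model in which the number of clusters is also observed. With efficient estimators the regret is at most $4\lceil\theta\rceil$, for every $\lambda$.

**The Poisson family.** Here $q=(1,0,0,\dots)$ and $m=p=0$. The variances are
$$
\|Y_k\|^2=\begin{cases}\lambda\pi_k(k+1+\lambda)&\text{if }\lambda\text{ is known},\\ \lambda\pi_k(k+1+\lambda-\pi_k)&\text{if }\hat\lambda\text{ is the sample mean}.\end{cases}
$$
In both cases $\kappa\le2$. Put $\bar e(h)=\sup_{w\in\mathcal W}e(w,h)$ and $\rho_j=\sqrt{\lambda/(\lambda+j)}$.

**Theorem 6.** *Suppose first that $\lambda$ is known.*

1. *The spectrum of the correlation matrix of the residuals consists of the simple eigenvalues $1\pm\rho_j$, $j\ge1$, and their limit 1. In particular, the smallest regret is $1+\sqrt{\lambda/(\lambda+1)}$.*
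2. *$\inf_h\bar e(h)=\inf_he^*(h)=(\sqrt{\lambda+1}-\sqrt\lambda)^2$.*

*Suppose next that $\lambda$ is estimated by the sample mean.*

3. *$(\sqrt{\lambda+1}-\sqrt\lambda)^2\le\inf_h\bar e(h)\le\frac13(\sqrt{\lambda+3}-\sqrt\lambda)^2$.*
4. *The infimum of the regret over all rules tends to 2 as $\lambda\to\infty$.*
5. *Let $h(x)=\{(x-\lambda)^2-x\}/(\sqrt2\lambda)$ be the score for overdispersion. Let $w_k=\binom{k+\nu-1}{k}(1-r)^\nu r^k$, with fixed $\nu\in\mathbb N$ and $0<r<1$. As $\lambda\to\infty$,*
$$
e^*(h)\sim\frac1{2\lambda},\qquad e(w,h)=\exp\{-(1-\sqrt r)^2\lambda+o(\lambda)\}.
$$

The weights in part 5 are of the negative binomial type used in [4]. For this null hypothesis they lose a factor exponential in the mean, whereas the standardized weights lose a linear factor. The eigenvectors in part 1 are given by the Tricomi–Carlitz polynomials [7]; the Appendix includes a direct derivation.

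## 5 Conclusions

For the Compound Poisson models considered here, and at small levels, the weights can be fixed without guessing the alternative. Standardization comes within a factor $\kappa$ of the best weights and within $\kappa^2$ of every monotone test, and $\kappa$ is bounded independently of $\lambda$ for known or efficiently estimated parameters. The larger loss, of order $\lambda$, is shared by all tests that are monotone in the absolute residuals.

The results concern local alternatives, and no finite sample comparison is claimed. They do not cover the binomial part of the Katz family. We have not determined whether the constants 4 and $4\lceil\theta\rceil$ are the best possible.

## Appendix: Proofs

Put $b_k=(k+1)\pi_{k+1}$ and $v_k=\|\phi_k\|^2$. All $\pi_k$ are positive, because $q_0>0$. By (1), for any function $g$,
$$
\langle\phi_k,g\rangle=\sum_{u=0}^k\pi_uc_{k-u}\{g(k+1)-g(u)\}. \tag{5}
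$$
Taking $g=\phi_k$, and then $g=\phi_s$ with $s>k$, gives
$$
v_k=\sum_{u=0}^k\pi_uc_{k-u}(k+1+c_{k-u}), \tag{6}
$$
$$
\langle\phi_k,\phi_s\rangle=-\sum_{u=0}^k\pi_uc_{k-u}(c_{s-k-1}-c_{s-u}). \tag{7}
$$
By Assumption 1, **the covariance (7) is nonpositive whenever $s-k\ge m+1$**. Differentiating the identity $E_\vartheta\phi_k=0$ gives
$$
\langle\phi_k,\dot\ell_i\rangle=\sum_{u=0}^k\pi_u\frac{\partial c_{k-u}}{\partial\vartheta_i},\qquad\text{and in particular}\quad\langle\phi_k,\dot\ell_0\rangle=\frac{b_k}{\lambda}>0. \tag{8}
$$

**Lemma 7.** *The map $a\mapsto\sum_ka_k\phi_k$ is an isomorphism of $l^2_v$ onto $L_0^2$. The map $x(g)=(\langle Y_k,g\rangle/\sqrt{v_k})_k$ is an isomorphism of $\mathcal H$ onto a closed subspace of $l^2$ of finite codimension. For known parameters this subspace is $l^2$.*

*Proof.* Write $\sum_ka_k\phi_k=y_1-y_2$, where $y_1(0)=0$, $y_1(u)=ua_{u-1}$ for $u\ge1$, and $y_2(u)=\sum_jc_ja_{u+j}$. By the Cauchy–Schwarz inequality and (1),
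$$
\|y_1\|^2=\sum_ka_k^2(k+1)b_k,\qquad\|y_2\|^2\le\mu\sum_ka_k^2b_k. \tag{9}
$$
By (6), $(k+1)b_k\le v_k\le(k+1+\mu)b_k$. Thus $a\mapsto y_1$ is an isomorphism of $l^2_v$ onto the functions in $L^2(\pi)$ that vanish at 0, and $a\mapsto y_2$ is compact. Their difference is a Fredholm operator of index $-1$.

By (5) and induction, the functions orthogonal to its range are exactly the constants. It is therefore injective with range $L_0^2$. Taking the adjoint proves the second assertion for known parameters.

In the estimated case,
$$
\langle Y_k,g\rangle=\langle\phi_k,g^\circ\rangle,\qquad g^\circ=g-\langle g,\psi\rangle^\top\dot\ell. \tag{10}
$$
The map $g\mapsto g^\circ$ is an isomorphism of $\mathcal H$ onto the subspace of $L_0^2$ orthogonal to $\psi$; its inverse is the orthogonal projection onto $\mathcal H$. That subspace has codimension $p+1$. ∎

**Lemma 8.** *Let $B$ be a positive semidefinite matrix with nonpositive off-diagonal entries. Let $M$ have $p\ge0$ columns, and suppose that $\Gamma=B-MM^\top$ is positive semidefinite. Then, for every vector $a$,*
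$$
a^\top\Gamma a\le2(p+1)\sum_k\Gamma_{kk}a_k^2.
$$

*Proof.* By adding a small multiple of the identity to $B$ and passing to the limit, we may assume that $B$ is positive definite. Such a matrix has an entrywise nonnegative inverse, so $y=B^{-1}\mathbf 1$ has positive entries. As in [5],
$$
a^\top Ba=\sum_k\frac{a_k^2}{y_k}+\sum_{k<s}|B_{ks}|\,y_ky_s\Big(\frac{a_k}{y_k}-\frac{a_s}{y_s}\Big)^2 .
$$
Hence $B=VV^\top$, where each column of $V$ has at most two nonzero entries.

Put $W=V^\top B^{-1}M$. Then $VW=M$ and $W^\top W=M^\top B^{-1}M\preceq I_p$. Append $p$ zero columns to $V$, and append the rows of $(I_p-W^\top W)^{1/2}$ to $W$. We still have $B=VV^\top$ and $VW=M$, and now $W^\top W=I_p$. With $f=V^\top a$,
$$
a^\top\Gamma a=f^\top f-f^\top WW^\top f=\det\big([f,W]^\top[f,W]\big).
$$
By the Cauchy–Binet formula, this is the sum of the squared minors of order $p+1$ of $[f,W]$.

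Each minor is a linear form in $p+1$ coordinates of $f$. It is therefore a form $\sum_k\gamma_ka_k$ with at most $2(p+1)$ nonzero coefficients, and its square is at most $2(p+1)\sum_k\gamma_k^2a_k^2$. Summing $\gamma_k^2$ over all the minors gives $\Gamma_{kk}$, which proves the result. ∎

**Proof of Proposition 1.** Write $\hat c=\hat\lambda q(\hat\theta)$ and let $*$ denote convolution. Then
$$
\hat d_k=\frac1n\sum_{i=1}^n\phi_k(X_i)-\{(\hat c-c)*\hat\pi\}_k .
$$
Under the null law $\hat\pi\to\pi$ in $l^2$, in probability. Differentiability in $l^1$, Young's inequality and (8) give
$$
\sqrt n\,\hat d=n^{-1/2}\sum_{i=1}^n(Y_k(X_i))_k+o_P(1)\quad\text{in }l^2,
$$
the expansion also used in [4]. Moreover $\sum_k\|Y_k\|^2<\infty$, because $\sum_kv_k=EX^2+\sum_kc_k^2$ and $Y_k$ is the image of $\phi_k$ under a fixed bounded operator. The central limit theorem in $l^2$ and Le Cam's third lemma [16, Section 3.10] give the stated limit.

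If $e(w,h)=0$, the limiting power equals $\alpha$ for every $N$. Otherwise, rescale $w$ so that $\Lambda_w=1$. Put $\delta=\delta(h)$ and $s^2=N\|\delta\|_w^2=Ne(w,h)$. The variable
$$
\zeta=\sum_kw_kG_k\delta_k/\|\delta\|_w
$$
is centered normal with variance at most one. With $Q=\|G\|_w^2$,
$$
\|G+\sqrt N\delta\|_w^2=Q+2s\zeta+s^2 .
$$

*Lower bound.* We can write $Q=Z^2+Q'$, with $Z$ standard normal and independent of $Q'$. The density of $Z^2$ is log-convex, and hence so is its survival function. Consequently $P(Z^2>x+y)\ge P(Z^2>x)P(Z^2>y)$ for $x,y\ge0$, and this is trivially true for $x<0$ as well. Conditioning on $Q'$ gives
$$
P(Q>x+y)\ge P(Q>x)P(Z^2>y),\qquad x\in\mathbb R,\ y\ge0 .
$$
If $s^2<\underline N$, then $y=s^2+2sz_{\beta/2}$ is less than $z_{\alpha/\beta}^2$, so $P(Z^2>y)>2\alpha/\beta$. The power is then at most
$$
P(\zeta>z_{\beta/2})+P(Q>\xi_{w,\alpha}-y)\le\frac\beta2+\frac{\alpha}{P(Z^2>y)}<\beta .
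$$

*Upper bound.* Gaussian concentration gives $\sqrt{\xi_{w,\alpha}}\le\sqrt{t_w}+\sqrt{L_\alpha}$. Also $\|G+\sqrt N\delta\|_w\ge s+\zeta$. If $s^2>\overline N(t_w)$, the power is at least $P(\zeta\ge-|z_\beta|)\ge\beta$. ∎

**Proof of Theorem 2.** Let $F$ be a finite set of indices lying in one residue class modulo $m+1$. By (7), the Gram matrix of $(\phi_k)_{k\in F}$ has nonpositive off-diagonal entries. Lemma 8 with $p=0$ shows that the corresponding correlation matrix has norm at most 2. Equivalently,
$$
\sum_{k\in F}\langle\phi_k,g\rangle^2/v_k\le2\|g\|^2
$$
for all $g$. Adding over the $m+1$ classes gives
$$
\sum_k\langle\phi_k,g\rangle^2/v_k\le2(m+1)\|g\|^2, \tag{11}
$$
which is part 1.

For part 2, first project each $\phi_k$ onto the orthogonal complement of $\dot\ell_0$. By (8), this subtracts the positive number $b_kb_s/(\lambda^2\|\dot\ell_0\|^2)$ from each entry of the Gram matrix. The resulting matrix $B$, indexed by $F$, still has nonpositive off-diagonal entries. Projecting out the remaining $p$ directions of the score produces the $Y_k$, whose Gram matrix therefore has the form $B-MM^\top$. Apply Lemma 8 and add over the residue classes.

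For part 3, let $P_\psi$ be the orthogonal projection onto the span of the components of $\psi$, and put $l_k=\|P_\psi\phi_k\|^2/v_k$. Applying (11) to an orthonormal basis of that span gives
$$
\sum_kl_k\le2(m+1)(p+1). \tag{12}
$$
Since $Y_k-\phi_k$ lies in the span,
$$
\|Y_k\|^2\ge(1-l_k)v_k. \tag{13}
$$
For an alternative $h$, put $\gamma=\langle h,\psi\rangle=\langle h,\psi-J^{-1}\dot\ell\rangle$. The covariance matrix of $\psi-J^{-1}\dot\ell$ is $\Sigma-J^{-1}$. Hence, in the notation of (10), $\|h^\circ\|^2=1+\gamma^\top J\gamma\le\tau$.

Fix $\eta\in(0,1)$. At most $2(m+1)(p+1)/(1-\eta)$ indices have $l_k>1-\eta$, and each contributes at most one to $A(h)$. By (10), (11) and (13), the other indices contribute at most $2(m+1)\tau/\eta$ in total. Minimizing the sum of these two bounds over $\eta$ gives part 3. ∎

**Proof of Theorem 3.** Put $A_K(h)=\sum_{k\le K}\langle U_k,h\rangle^2$ and $\kappa_K=\Lambda_{w^K}$. These increase to $A(h)$ and $\kappa$, and $A(h)>0$ by Lemma 7. For $w^K\in\mathcal W$ we have $\kappa_K\ge1$, so
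$$
e(w^K,h)=A_K(h)/\kappa_K,\qquad t_{w^K}\le K+1 .
$$
The left inequality in (4) gives
$$
e(w,h)=\sum_k\frac{w_k\|Y_k\|^2}{\Lambda_w}\langle U_k,h\rangle^2\le A(h), \tag{14}
$$
with $A_K(h)$ in place of $A(h)$ if $w$ vanishes beyond $K$. Part 1 now follows from (3).

Both $\underline N$ and $\overline N(K_\alpha+1)$ are asymptotic to $L_\alpha$. So (3) also gives $L_\alpha/N(w^{K_\alpha},h)\to e^*(h)$. Finally, (3) and (14) give $N_{\rm or}(h)\ge\underline N/A(h)$, which proves the bound $\kappa$ in part 2.

*Monotone tests.* It remains in part 2 to show that
$$
\limsup_{\alpha\to0}L_\alpha/N_{\rm mon}(h)\le\kappa A(h). \tag{15}
$$
We construct an alternative of small norm whose residuals dominate those of $h$.

Fix $\eta>0$ and choose $t_k>|\langle U_k,h\rangle|$ with $\sum_kt_k^2\le A(h)+\eta$. Following Bang [2], choose signs $\epsilon_k$ that maximize the norm of $g_0=\sum_k\epsilon_kt_kU_k$. A maximum exists: since $\kappa<\infty$, the series converges uniformly on the compact space of sign sequences. We have
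$$
\|g_0\|^2\le\kappa\{A(h)+\eta\}.
$$
If $U_k\neq0$, reversing the $k$-th sign cannot increase the norm, so $\epsilon_k\langle U_k,g_0\rangle\ge t_k$. In the notation of Lemma 7, this gives $|x_k(g_0)|>|x_k(h)|$ whenever $Y_k\ne0$.

Next we make the distant coordinates agree with those of $h$. The subspace $x(\mathcal H)$ is closed and has finite codimension. Hence there are $K_0$ and a bounded linear map $\Xi$, from $l^2$ to the sequences supported on $\{0,\dots,K_0\}$, such that $y-\Xi y\in x(\mathcal H)$ for every $y$. For $K>K_0$, put $y^K_k=\{x_k(h)-x_k(g_0)\}I(k>K)$ and define $g_K\in\mathcal H$ by
$$
x(g_K)=x(g_0)+y^K-\Xi y^K .
$$
Then $g_K\to g_0$ as $K\to\infty$. For a sufficiently large $K$, the function $g=g_K$ has the following properties:

- $\|g\|^2\le\kappa\{A(h)+\eta\}+\eta$;
- $\delta_k(g)=\delta_k(h)$ for $k>K$;
- $|\delta_k(g)|>|\delta_k(h)|$ for $k\le K$ with $Y_k\ne0$.

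Therefore, with probability tending to one as $N\to\infty$,
$$
|G_k+\sqrt N\delta_k(g)|\ge|G_k+\sqrt N\delta_k(h)|\quad\text{for all }k .
$$
Uniformly over monotone regions of level at most $\alpha$, it follows that
$$
P(G+\sqrt N\delta(h)\in\mathcal R)\le P(G+\sqrt N\delta(g)\in\mathcal R)+o(1)\le\Phi(\sqrt N\|g\|-z_\alpha)+o(1).
$$
Here $\Phi$ is the standard normal distribution function, and the last step is the Neyman–Pearson lemma for a Gaussian shift. The same lemma, applied to $h$, shows that power $\beta$ requires $N\to\infty$ as $\alpha\to0$. It therefore requires $N\ge\{1-o(1)\}L_\alpha/\|g\|^2$. Letting $\eta\to0$ proves (15).

*Part 3.* Fix $K$. For every $w$ we have $\Lambda_w\ge\kappa_K\min_{k\le K}w_kv_k$. Given a rule, there is thus an index $k\le K$ such that $w_k(\alpha)v_k\le\Lambda_{w(\alpha)}/\kappa_K$ along a sequence of levels tending to zero. By Lemma 7, there is an alternative $h$ with $\delta_s(h)=0$ for all $s\ne k$. Along that sequence,
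$$
e(w(\alpha),h)\le A(h)/\kappa_K .
$$
The weight sequence concentrated at $k$ has efficiency $A(h)$. By (3), the regret is at least $\kappa_K$. Let $K\to\infty$. ∎

**Proof of Theorem 4.** In both cases considered, $\langle Y_k,h\rangle=\langle\phi_k,h\rangle$ for $h\in\mathcal H$, and $\|Y_k\|^2\le v_k$.

*Part 1.* When $m=0$, all the covariances (7) are nonpositive. Since $\sum_s\phi_s(x)=x-\mu$, formula (5) gives
$$
\sum_s\langle\phi_k,\phi_s\rangle=\sum_{u\le k}\pi_uc_{k-u}(k+1-u)\ge b_k .
$$
Let $y=\sum_ka_k\phi_k$ be a finite sum. Using $|a_ka_s|\le(a_k^2+a_s^2)/2$, we obtain $\|y\|^2\ge\sum_ka_k^2b_k$. By (9), $\|y_2\|\le\sqrt\mu\,\|y\|$, and hence $\|y_1\|\le(1+\sqrt\mu)\|y\|$. Since $v_k\le(k+1)b_k+\mu b_k$,
$$
\sum_ka_k^2v_k\le\{(1+\sqrt\mu)^2+\mu\}\|y\|^2\le(2+3\mu)\|y\|^2 .
$$
By Lemma 7, this extends to the expansion $h=\sum_ka_k\phi_k$ of any alternative. Then
$$
1=\Big(\sum_ka_k\langle\phi_k,h\rangle\Big)^2\le(2+3\mu)\sum_k\frac{\langle\phi_k,h\rangle^2}{v_k}\le(2+3\mu)A(h).
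$$

*Part 2.* Let $F=\{k:\|Y_k\|^2<v_k/2\}$. This set is empty for known parameters. Otherwise, by (12) and (13), it has at most $4(m+1)(p+1)$ elements.

Let $D=4(m+1)(p+1)+p+2$, and let $\sigma^2=\sum_j(j+1)c_j$ be the null variance. By counting linear constraints, there is a unit vector $a\in\mathbb R^D$ such that
$$
g(x)=\sum_{i=1}^Da_i\sin\{i(x-\mu)/\sigma\}
$$
is orthogonal to the scores and to $\phi_k$ for all $k\in F$. As $\lambda\to\infty$, $(X-\mu)/\sigma$ converges in law to a standard normal $Z$. The covariance matrix of $(\sin iZ)_{i\le D}$ is nonsingular. So $\operatorname{Var}g(X)$ is bounded away from zero for large $\lambda$, uniformly in $a$. Let $h$ be $g$, centered and normalized.

The function $g$ has Lipschitz constant at most $D^{3/2}/\sigma$. By (5), the Cauchy–Schwarz inequality and $v_k\ge(k+1)b_k$,
$$
\sum_k\frac{\langle\phi_k,g\rangle^2}{v_k}\le\frac{D^3}{\sigma^2}\sum_{u,j\ge0}\frac{\pi_uc_j(j+1)^2}{u+j+1}\le D^3\,\frac{\sum_j(j+1)^2q_j}{\sum_j(j+1)q_j}\,\sum_u\frac{\pi_u}{u+1}.
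$$
By (1), $\pi_u/(u+1)\le\pi_{u+1}/c_0$, so the last sum is at most $1/(\lambda q_0)$. The indices in $F$ contribute nothing to $A(h)$, and the others have $\|Y_k\|^2\ge v_k/2$. Hence $A(h)=O(1/\lambda)$. Now apply (14), (15) and Theorem 2. ∎

**Proof of Theorem 6.** For the Poisson law,
$$
v_k=\lambda\pi_k(k+1+\lambda),\qquad\langle\phi_k,\phi_{k+1}\rangle=-\lambda^2\pi_k,
$$
and $\langle\phi_k,\phi_s\rangle=0$ for $|k-s|\ge2$. Estimating $\lambda$ subtracts $\lambda\pi_k\pi_s$ from each covariance.

*Part 1.* The correlation matrix $R$ is tridiagonal, and its off-diagonal entries tend to zero. So $R$ differs from the identity by a compact operator. The sequence $(\sqrt{v_k}\,a_k)_k$ is an eigenvector with eigenvalue $1-\rho$ exactly when $0\ne a\in l^2_v$ and
$$
\lambda a_{k+1}+ka_{k-1}=\rho(k+1+\lambda)a_k,\qquad k\ge0 .
$$
The solution is determined by $a_0$, which we take to be 1.

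If $a\in l^2_v$, the Cauchy–Schwarz inequality shows that $f(z)=\sum_ka_kz^k/k!$ is entire. The recursion becomes
$$
(\lambda-\rho z)f'(z)=\{\rho(1+\lambda)-z\}f(z).
$$
For $\rho\ne0$ its solution is
$$
f(z)=e^{z/\rho}\,(1-\rho z/\lambda)^{\lambda/\rho^2-\lambda-1}.
$$
This is entire exactly when $\rho=\pm\rho_j$ for some $j\ge1$. In that case $a_k$ is $\rho^{-k}$ times a polynomial in $k$, so $a\in l^2_v$. For $\rho=0$ we get $f(z)=e^{-z^2/(2\lambda)}$. Then $a_{2k}^2\pi_{2k}=e^{-\lambda}\binom{2k}{k}4^{-k}$ is not summable, so 1 is not an eigenvalue. The statement about the regret follows from Theorem 3.

*Part 2.* For $x\in l^2$, Lemma 7 gives a unique $h_x\in L_0^2$ with $\langle\phi_k,h_x\rangle=\sqrt{v_k}\,x_k$ for all $k$, and $\|h_x\|^2=x^\top R^{-1}x$. Therefore $\inf_hA(h)=1-\rho_1$ and
$$
\inf_he^*(h)=\frac{1-\rho_1}{1+\rho_1}.
$$
Also $\bar e\ge e^*$, because $e(w^K,h)\to e^*(h)$.

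For the reverse inequality we use the sign change of [8]. The map $x\mapsto\tilde x=((-1)^kx_k)_k$ sends the eigenvector for $1-\rho_j$ to that for $1+\rho_j$, and it preserves the absolute residuals. Hence, for every $w$,
$$
e\Big(w,\frac{h_x}{\|h_x\|}\Big)=\frac{\|\delta(h_{\tilde x})\|_w^2}{\Lambda_w\|h_x\|^2}\le\frac{\|h_{\tilde x}\|^2}{\|h_x\|^2}. \tag{16}
$$
If $x$ is the eigenvector for $1-\rho_1$, the right side equals $(1-\rho_1)/(1+\rho_1)$. To finish, note that
$$
\frac{1-\rho_j}{1+\rho_j}=\frac{(\sqrt{\lambda+j}-\sqrt\lambda)^2}{j}.
$$

*Part 3.* Use the weights $I(k\le K)/v_k$. By part 1, they have $\Lambda_w\le1+\rho_1$, and $\|\delta(h)\|_w^2$ tends to a limit of at least $1-\rho_1$ as $K\to\infty$. This gives the lower bound.

For the upper bound, choose $x\ne0$ in the span of the eigenvectors for $1-\rho_1$, $1-\rho_2$ and $1-\rho_3$, so that both $h_x$ and $h_{\tilde x}$ are orthogonal to $\dot\ell_0$. Both then lie in $\mathcal H$, so (16) remains valid. Its right side is at most $(1-\rho_3)/(1+\rho_3)$.

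*Part 4.* The upper bound 2 follows from Theorems 2 and 3. Fix $D$ and put $F=\{\lfloor\lambda\rfloor+1,\dots,\lfloor\lambda\rfloor+D\}$. As $\lambda\to\infty$, the correlation matrix indexed by $F$ tends to the tridiagonal matrix with diagonal 1 and off-diagonal $-1/2$. Its largest eigenvalue $\kappa_F$ is therefore arbitrarily close to 2 when first $D$ and then $\lambda$ are taken large. In particular, $\kappa\to2$.

As in the proof of Theorem 3, for any rule some $k\in F$ satisfies $w_k(\alpha)\|Y_k\|^2\le\Lambda_{w(\alpha)}/\kappa_F$ along a sequence of levels tending to zero. Let $g$ be the centered version of $I(x>k)/(\lambda\pi_k)-x/\lambda$. By (5),
$$
\langle\phi_s,g\rangle=I(s=k)-\pi_s .
$$
These numbers sum to zero and $\sum_s\phi_s=\lambda\dot\ell_0$, so $g\in\mathcal H$. The term $\langle U_k,g\rangle^2$ has exact order $\lambda^{-3/2}$, while $\sum_{s\ne k}\langle U_s,g\rangle^2\le\lambda^{-2}$. By the identity in (14), along the chosen levels,
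$$
e\Big(w(\alpha),\frac g{\|g\|}\Big)\le\Big(\frac1{\kappa_F}+O(\lambda^{-1/2})\Big)\frac{\langle U_k,g\rangle^2}{\|g\|^2}.
$$
The last ratio is the efficiency of the weight sequence concentrated at $k$. The claim follows from (3).

*Part 5.* By (5), $\delta_k(h)=\sqrt2\,\pi_k(k-\lambda)$. Hence
$$
A(h)=\frac2\lambda\,E\,\frac{(X-\lambda)^2}{X+1+\lambda-\pi_X}\sim\frac1\lambda,
$$
by the central limit theorem and the uniform integrability of $(X-\lambda)^2/\lambda$. Since $\kappa\to2$, we obtain $e^*(h)\sim1/(2\lambda)$.

Write $\pi_k(a)$ for the Poisson probabilities with mean $a$. Then
$$
r^k\pi_k^2=e^{-2\lambda(1-\sqrt r)}\,\pi_k(\lambda\sqrt r)^2,\qquad r^k\pi_k=e^{-\lambda(1-r)}\,\pi_k(\lambda r).
$$
The remaining factors in $w_k\delta_k(h)^2$ and $w_k\|Y_k\|^2$ are bounded by polynomials in $k$ and $\lambda$. Bound the sums from above by Poisson moments, and from below by the terms $k=\lfloor\lambda\sqrt r\rfloor$ and $k=\lfloor\lambda r\rfloor$, respectively. Using also $\max_kw_k\|Y_k\|^2\le\Lambda_w\le\sum_kw_k\|Y_k\|^2$, we get
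$$
\|\delta(h)\|_w^2=e^{-2\lambda(1-\sqrt r)+o(\lambda)},\qquad\Lambda_w=e^{-\lambda(1-r)+o(\lambda)} .
$$
Their ratio is the stated efficiency. ∎
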